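# Logical Induction from a Single Inequality

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of the theorem of Garrabrant, Benson-Tilsen, Critch, Soares, and Taylor that computable logical inductors exist. Earlier proofs replace each trader by a budgeted version, combine infinitely many of these, and clear the resulting market up to a summable error. Our algorithm instead searches each day for prices that keep one finite weighted sum of the traders' balances below 1. A trader's weight is lowered whenever it exceeds the trader's worst plausible balance, stopping at zero. This rule makes every term of the sum nonnegative, and the logical induction criterion follows in a few lines. The theorem is obtained at full strength, with finitely supported rational prices, over every deductive process, and with no limit on the size of trades. The only outside result we use is Brouwer's fixed point theorem, which the original proof also uses.

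## 1 Introduction

Picture a bookmaker who posts prices on mathematical claims every morning and accepts bets of any size. A slow theorem prover settles some of the bets, and others stay open forever. The customers are all the polynomial-time programs whose orders depend continuously on the prices. Can the bookmaker arrange that every customer whose possible losses stay bounded also has bounded possible gains?

Garrabrant et al. (2016a, Theorem 3.1) showed that a computable bookmaker can, and called such a bookmaker a *logical inductor*. A single customer can be held off with a fixed point argument. The difficulty lies in passing from one customer to all of them. A bound on their combined winnings says nothing about any individual, because one customer's gains may be hidden by another's debts. Nor is it enough to expel customers once they are in debt, because a single day's bet can create a debt of any size.

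The established remedy is to rewrite each customer's bets so that they respect a budget. We leave the bets alone and change how much each customer's account counts in the total. The weight of an account falls continuously to zero as the account approaches debt, so debts never enter the total. Lowering a weight only removes money from the total, so it never harms an upper bound. The resulting proof has one lemma, and it does without:

- budgeted or proxy traders, and bounds on their losses;
- the transfer of exploitation from a trader to a modified or combined trader;
- infinite sums over traders or budgets;
- a schedule of clearing errors.

Sections 2 and 3 state the definitions and the theorem. The whole proof is in Sections 4.2–4.5, and Section 5 compares it with its predecessors.

### 1.1 Related work

The framework and the theorem are due to Garrabrant et al. (2016a), whose proof uses proxy traders. Their extended paper (2016b, Section 5) organizes the construction into three subroutines, MarketMaker, Budgeter, and TradingFirm. See Kosoy (2017, Appendix A) for a measure-theoretic analogue, also based on a budgeting operator, and Sudhir and Tran-Thanh (2024) for a compact restatement of the algorithm. We know of no earlier proof that avoids budgeting the traders.

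Three ingredients below are borrowed. The first is the fixed point step, where we use the same price-adjustment map as Garrabrant et al. and give the argument in full. The idea of neutralizing a continuous betting strategy in this way is older: see Levin (1976), and the work on defensive forecasting by Vovk, Takemura, and Shafer (2005) and Vovk, Nouretdinov, et al. (2005). The second is the standard enumeration of polynomial-time programs by clocks. The third is the device of admitting strategies one at a time, each with a coefficient small enough to preserve a strict inequality. It is standard in algorithmic randomness; see Bienvenu et al. (2009, proofs of Theorems 4, 12, and 14), where strategies that become undefined are also dropped from the sum.

In that last setting, capital is nonnegative by definition, whereas the traders here can go into debt. Our contribution is the weight rule (1), applied to a trader's entire balance, which lets the same simple diagonalization go through.

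## 2 Setup

The definitions in this section and the next restate those of Garrabrant et al. (2016a).

### 2.1 Notation

Let $\Lambda$ be the set of sentences. Days are numbered $1,2,\ldots$, and bold letters denote sequences. For $r,v:\Lambda\to\mathbb R$ with $r$ finitely supported, put $r\cdot v:=\sum_\phi r(\phi)v(\phi)$. For $a\ge 0$, the point of $[0,a]$ nearest to $x$ is

$$\operatorname{clip}(x,a):=\max\{0,\min\{x,a\}\}.$$

We use Brouwer's theorem (1911) in the following form: *if $S$ is a finite set, then every continuous map from $[0,1]^S$ to itself has a fixed point.*

### 2.2 Markets and traders

**Definition 2.1** (Reasoning process)**.** An **explicit belief state** is a finitely supported function $\Lambda\to[0,1]\cap\mathbb Q$, given as a finite table. A **reasoning process** is a computable sequence $\boldsymbol P=(P_1,P_2,\ldots)$ of such tables.

We read $P_n(\phi)$ as the day-$n$ price of a share that is worth 1 if $\phi$ is true and 0 otherwise.

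**Definition 2.2** (Trading strategy)**.** A **market feature** for day $n$ is an expression built from rational constants and price symbols $P_m(\phi)$, $m\le n$, by addition, multiplication, maximum, and $x\mapsto 1/\max(x,1)$. Subexpressions may be named and reused. An **$n$-strategy** $t$ is a finite linear combination of sentences whose coefficients are such features. Substituting prices gives a finitely supported function $t(\boldsymbol P_{\le n}):\Lambda\to\mathbb R$, the number of shares of each sentence to buy.

Including maximum among the operations can only enlarge the class of strategies. We need just three facts about strategies: they can be recognized by their syntax, they are continuous in the prices, and they can be evaluated exactly at rational prices.

**Definition 2.3** (Trader)**.** A **trader** is a sequence $\boldsymbol t=(t_1,t_2,\ldots)$, where $t_n$ is an $n$-strategy, such that some program writes down $t_n$ in time polynomial in $n$.

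### 2.3 Deduction and exploitation

**Definition 2.4** (Deductive process)**.** A **world** is a function $W:\Lambda\to\{0,1\}$. A **deductive process** $\boldsymbol D$ is a sequence $D_1\supseteq D_2\supseteq\cdots$ of nonempty sets of worlds such that one can decide, given $n$ and a truth assignment to finitely many sentences, whether some $W\in D_n$ extends that assignment. The worlds in $D_n$ are called **plausible** on day $n$.

**Definition 2.5** (Exploitation)**.** The **worth** of $\boldsymbol t$ in the world $W$ on day $n$ is

$$\operatorname{Worth}_{\boldsymbol t}(W,n):=\sum_{m\le n}t_m(\boldsymbol P_{\le m})\cdot(W-P_m).$$

The trader **exploits** $\boldsymbol P$ relative to $\boldsymbol D$ if the set $\{\operatorname{Worth}_{\boldsymbol t}(W,n): n\ge1,\ W\in D_n\}$ has a lower bound and no upper bound.

## 3 The logical induction criterion

**Definition 3.1** (Logical inductor)**.** A reasoning process is a **logical inductor** over $\boldsymbol D$ if no trader exploits it relative to $\boldsymbol D$.

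**Theorem 3.1** (Garrabrant et al.)**.** *For every deductive process $\boldsymbol D$, some computable reasoning process is a logical inductor over $\boldsymbol D$.*

*Proof.* See Section 4. □

The later formulation of the theorem (Garrabrant et al. 2016b; 2017, Theorem 4.0.6) is covered as well. There, the plausible worlds are those propositionally consistent with a computable, growing finite set of sentences, so truth tables supply the decision procedure of Definition 2.4. If no plausible world remains, our proof still applies, with $\min\emptyset=+\infty$.

## 4 Construction

### 4.1 Proof sketch

List the traders so that each appears infinitely often, and give the $k$th an opening balance of $k$ dollars. The algorithm keeps a weighted sum of the first $n$ balances below 1 in every world plausible on day $n$. Each day, three things change this sum. Weights fall, which cannot raise it. The traders trade, which cannot raise it at fixed point prices. Finally, one new trader is admitted, with a weight small enough to fit in the remaining room.

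A trader with bounded losses appears somewhere in the list with an opening balance so large that its weight never falls. The bound on the sum then bounds its gains.

### 4.2 Balances and weights

Computably enumerate all pairs $(M,j)$ of a program and a positive integer. For the $k$th pair, let $t^k_n$ be the output of $M$ on input $n$ if $M$ halts within $jn^j$ steps and outputs an $n$-strategy. Otherwise let $t^k_n:=0$. Then $t^k_n$ is computable from $k$ and $n$. Every trader equals $\boldsymbol t^k$ for infinitely many $k$, since its program meets the time limit for all large $j$.

Define the **balance** of the $k$th trader by

$$B^k_n(W):=k+\operatorname{Worth}_{\boldsymbol t^k}(W,n).$$

This counts all of its trades from day 1 onward. Let $S_n$ be the finite set of sentences mentioned in the strategies $t^k_m$ with $k,m\le n$. For $k\le n$, the balance $B^k_n(W)$ depends on $W$ only through its restriction to $S_n$. Each minimum or quantifier over $W\in D_n$ below therefore ranges over finitely many cases, and Definition 2.4 lets us compute the list of cases.

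On day $k$, the algorithm will choose a rational **entry weight** $c_k\in(0,1]$. The **weights** of the $k$th trader are then

$$w^k_{k-1}:=c_k,\qquad w^k_n:=\operatorname{clip}\Big(\min_{W\in D_n}B^k_n(W),\ w^k_{n-1}\Big)\quad\text{for }n\ge k. \tag{1}$$

Directly from (1), for all $k\le n$ and $W\in D_n$,

$$0\le w^k_n\le w^k_{n-1},\qquad\text{and}\qquad w^k_n>0\ \Longrightarrow\ B^k_n(W)>0. \tag{2}$$

### 4.3 The algorithm

> On day $n$, run through all pairs $(P_n,c_n)$ consisting of an explicit belief state and a rational number in $(0,1]$. Keep the first pair for which
> $$\sum_{k\le n}w^k_n\,B^k_n(W)<1\qquad\text{for all }W\in D_n. \tag{3}$$

The day-$n$ balances and weights in (3) are computed from the candidate pair and the pairs kept on earlier days. Testing a candidate is a finite calculation with rational numbers.

**Lemma 1** (Termination)**.** *On every day, some pair satisfies (3).*

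### 4.4 Proof of the logical induction criterion

*Proof of Theorem 3.1.* By Lemma 1, the algorithm computes a reasoning process $\boldsymbol P$. Let $\boldsymbol t$ be a trader whose worth in plausible worlds is bounded below. Since $\boldsymbol t=\boldsymbol t^k$ for arbitrarily large $k$, we can fix such a $k$ with $B^k_n(W)\ge1$ for all $n$ and all $W\in D_n$. As $c_k\le 1$, rule (1) gives $w^k_n=c_k$ for all $n\ge k$.

By (2), every term of the sum in (3) is nonnegative, so every term is less than 1. Hence

$$\operatorname{Worth}_{\boldsymbol t}(W,n)<B^k_n(W)<1/c_k\qquad\text{for all }n\ge k\text{ and }W\in D_n.$$

On the days before $k$, the worth of $\boldsymbol t$ takes only finitely many values. Its worth is therefore bounded above, and $\boldsymbol t$ does not exploit $\boldsymbol P$. □

### 4.5 Proof of Lemma 1

*Proof.* Suppose the search has succeeded on all days before $n$. For the moment, allow $P_n$ to be any real vector $p\in[0,1]^{S_n}$, extended by zero to the other sentences. For $k<n$, each balance $B^k_n(W)$ is continuous in $p$. So is $w^k_n$, being a clipped minimum of finitely many continuous functions. Neither depends on $c_n$. The weighted trade

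$$T(p):=\sum_{k<n}w^k_n(p)\;t^k_n(\boldsymbol P_{<n},p)\ \in\ \mathbb R^{S_n}$$

is thus continuous in $p$, and Brouwer's theorem gives a $p$ with

$$p(\phi)=\operatorname{clip}\big(p(\phi)+T(p)(\phi),\,1\big)\qquad\text{for all }\phi\in S_n.$$

At this point, $T(p)(\phi)>0$ forces $p(\phi)=1$, and $T(p)(\phi)<0$ forces $p(\phi)=0$. Hence $T(p)\cdot(W-p)\le0$ in every world $W$.

We claim that, at these prices,

$$\sum_{k<n}w^k_nB^k_n(W)<1\qquad\text{for all }W\in D_n. \tag{4}$$

For $n=1$ the sum is empty. For $n>1$, each $W\in D_n$ also lies in $D_{n-1}$, and

$$
\begin{aligned}
\sum_{k<n}w^k_nB^k_n(W)
&=\sum_{k<n}w^k_nB^k_{n-1}(W)+T(p)\cdot(W-p)\\
&\le\sum_{k<n}w^k_nB^k_{n-1}(W)\\
&\le\sum_{k<n}w^k_{n-1}B^k_{n-1}(W)\ <\ 1.
\end{aligned}
$$

The second inequality holds term by term, by (2): either $w^k_{n-1}=0$ and both terms vanish, or $B^k_{n-1}(W)>0$ and $w^k_n\le w^k_{n-1}$. The last inequality is (3) for day $n-1$. This proves the claim.

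Condition (4) consists of finitely many strict inequalities between continuous functions of $p$, so it also holds at some rational point of $[0,1]^{S_n}$. Take that point as $P_n$. The one term of (3) missing from (4) satisfies

$$w^n_nB^n_n(W)\le c_n\max_{W'}|B^n_n(W')|.$$

The maximum is finite and does not depend on $c_n$, so (3) holds for every sufficiently small rational $c_n>0$. □

## 5 Discussion

The table shows what has become of each part of the two original proofs. All three proofs share the enumeration of traders, the fixed point step, and a search over rational prices.

| Task | Garrabrant et al. (2016a) | Garrabrant et al. (2016b) | This proof |
|---|---|---|---|
| Keep debts from hiding gains | Proxy traders, scaled by solving a constraint each day | Budgeter, with a shutoff rule, a rescaling rule, and a proof that losses are bounded | The clip in (1) |
| Handle infinitely many traders | A second scale factor, and a tail estimate for traders not yet admitted | TradingFirm, a sum over all traders and budgets that must be reduced to a finite expression | Take $c_n$ small |
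| Use rational prices | Daily errors $2^{-n}$, summed | Daily errors $2^{-n}$, summed | Inequality (3) is strict |
| Bound a given trader | Pass to a proxy, then subtract the other proxies' losses | Pass to a budgeted trader, then to the firm | Read off one term of (3) |

The saving comes from where the weight is applied. A budgeting argument multiplies each day's *trade* by that day's scale factor. This creates a new trader with its own history of gains and losses, which must be bounded below and related to the original's. In (3), today's weight multiplies the original trader's *whole balance*. That product is nonnegative by construction, and there is no second history to analyze.

Continuity also becomes automatic, whereas for budgets it takes care. For instance, the factor $\alpha^i_n$ of Garrabrant et al. (2016a, Section 5.2) is the largest multiplier in $[0,1]$ for today's trade that keeps the scaled trader's plausible worth at least $-1$. Suppose that worth is already exactly $-1$ in a plausible world where $\phi$ is false, and the trader orders one share of $\phi$. The factor is then 1 if the price of $\phi$ is zero and 0 at every positive price, so the scaled trade is discontinuous. Later treatments avoid this with a separate rule that shuts off a trader whose budget is exhausted. Rule (1) needs no such case, because it uses only minima and maxima of continuous functions.

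Polynomial time was used only to list the traders. The same proof therefore works for any uniformly computable list of strategy sequences, once each is repeated infinitely often. Like the earlier algorithms, this one relies on exhaustive search, and we make no claim that it runs faster.
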